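# ASYMPTOTIC MINTY VARIATIONAL PRINCIPLE WITHOUT CONVEXITY: POLYHEDRAL CONES AND TREEWIDTH\*

Claude

*Autonomous unpublished manuscript*

For weak minimizers of vector and set-valued problems the Minty variational principle may fail when the objective is not convex. We determine exactly when sparsity can asymptotically take the place of convexity. The objective is an average of $N$ uniformly Lipschitz set-valued functions on a bounded product set, with compact convex values in a space of finite dimension at least two. The variational inequality is scalarized by the extreme directions of the polar cone. We prove that the worst error of the principle tends to zero if and only if the ordering cone is polyhedral and the graph joining summands with a common variable has treewidth $o(N)$. Polyhedrality can be dropped for convex hulls of boundedly many Lipschitz functions, and for uniformly bounded, uniformly semiconcave summands. We give error bounds and deduce an exact Minty principle for a class of nonconvex integral functionals.

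\***Mathematics Subject Classification:** 49J40, 49J53, 90C26, 90C29, 05C83.
**Key words:** Set-valued optimization, Minty variational principle, treewidth, discrepancy.

**1. Introduction.** Consider a real function $f$ on a convex subset $K$ of a linear space, and write

$$f'_-(x,u)=\liminf_{t\to0^+}\frac1t\big(f(x+tu)-f(x)\big).$$

If $f$ is radially lower semicontinuous and $x^*$ solves the Minty variational inequality (for short VI) $f'_-(x,x^*-x)\le0$, $x\in K$, then $x^*$ is a global minimizer of $f$ [3]. This is the Minty variational principle. It requires no convexity of $f$.

For vector problems the principle was obtained in [6] for convex functions and in [16], [4] for pseudoconvex ones. It fails already for quasiconvex functions [4]. Ginchev and Rocca [7] treated weak minimizers of convex set-valued functions ordered by a polyhedral cone, and asked whether polyhedrality is needed. Crespi, Rocca and Schrage [5] removed it, under a continuity assumption, when the scalarizations are convex, or both pseudoconvex and pseudoconcave. The versions for weak minimizers known to us all assume some generalized convexity.

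In this paper we assume instead that the objective is partially separable [8]: it is an average of $N$ Lipschitz terms, each depending on some of the variables. Multistage and network problems have this form. Join two terms when they share a variable, let $w-1$ be the treewidth of the resulting graph, and put $\omega=w/N$. Under the normalization of Section 2, for the VI scalarized by extreme directions and an image space of dimension $m\ge2$, we estimate how far a solution of the VI can be from weak minimality.

- For a polyhedral cone and every pattern of dependence, the worst error lies between $\omega/48$ and a multiple of $\omega\ln^2(3/\omega)$. For single-valued functions this holds with any cone.
- For a nonpolyhedral cone the worst error is the largest one allowed by the Lipschitz condition, even for separable sums. Thus polyhedrality, which is dispensable in the convex case, is exactly the right condition here.
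- The error is at most $\omega^{1/3}$ for bounded semiconcave terms, and at most $\omega^{m/(3m-2)}$ for convex hulls of $r$ Lipschitz functions. These bounds hold for every cone, up to constants and logarithms. The last exponent is optimal when $r\geq3$ and the VI admits all directions of the polar cone.

For finite $N$ the principle is therefore only approximate. It becomes exact for the integral functionals of Theorem 3.8.

The idea that a sum of many terms behaves like a convex function comes from the Shapley–Folkman lemma, which Aubin and Ekeland [2] applied to duality gaps. Here we apply it to radial derivatives, and iterate it along separators of the graph. In the nonpolyhedral case we use the methods of Alexander [1] and Matoušek [13] for the discrepancy of half-spaces.

**2. Preliminaries.** Throughout, $Y$ is a real linear space of finite dimension $m\ge2$, ordered by a closed convex pointed cone $C$, and $e\in\operatorname{int}C$ is fixed. The positive polar cone $C'$ has the compact base $B=\{\xi\in C'\mid\langle\xi,e\rangle=1\}$, of dimension $k=m-1$. The set $E$ of extreme points of $B$ is finite exactly when $C$ is polyhedral. We use the norm $\|y\|=\max_{\xi\in B}|\langle\xi,y\rangle|$. Vectors of $Y$ are identified with affine functions on $B$.

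For a set-valued function (for short, *svf*) $F:K\rightsquigarrow Y$ with nonempty compact convex values, put $\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$. The *error* of $x^*\in K$ is

$$\gamma(F,x^*)=\sup_{x\in K}\,\min_{\xi\in B}\big(\phi_\xi(x^*)-\phi_\xi(x)\big).$$

By separation, it is the supremum of all $\varepsilon$ such that $F(x^*)\subset F(x)+\varepsilon e+C$ for some $x\in K$. It vanishes exactly when $x^*$ is a set $w$-minimizer in the sense of [7]. For single-valued $F$ this means weak efficiency.

We fix a set $\Xi$ with $E\subset\Xi\subset B$ and consider the VI

$$\text{for every }x\in K\text{ there is }\xi\in\Xi\text{ such that }(\phi_\xi)'_-(x,x^*-x)\le0. \tag{1}$$

The choice $\Xi=E$ occurs in [7, Lemma 3.2], and the choice $\Xi=B$ in [7, Theorem 3.3] and in [5].

We do not use the unscalarized inequality [7, (6)], because it is too weak even for convex svf. Indeed, let $C=\mathbb R^2_+$ and $F(x)=x\operatorname{co}\{(-1,-2),(-2,-1)\}$ on $[0,1]$. The Dini derivative at $(x,y)$ in direction $-x$ contains $-y+\lambda(y'-y)$ for all $y'\in F(x)$ and $\lambda\geq0$, hence a vector outside $\operatorname{int}C$. So $x^*=0$ solves that inequality, although it is not a set $w$-minimizer. In particular, [7, Theorem 3.4] needs an additional hypothesis.

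A *pattern* is a family $\mathcal A=(A_v)_{v\in V}$, $V=\{1,\dots,N\}$, of nonempty subsets of a finite set $J$. Let $K=\prod_{j\in J}K_j$ carry the maximum metric, where each $K_j$ is a convex set of diameter at most $1$ in a normed space. We study the problem

$$\min\nolimits_C\ F(x)=\frac1N\sum_{v\in V}F_v(x),\qquad x\in K. \tag{2}$$

Here $F_v$ has nonempty compact convex values, depends only on $(x_j)_{j\in A_v}$, and is $1$-Lipschitz for the Hausdorff metric. Its scalarizations $\phi_{v,\xi}$, $\xi\in B$, are $1$-Lipschitz, and $N\phi_\xi=\sum_v\phi_{v,\xi}$. In particular $0\le\gamma\le1$.

We distinguish the following classes of pairs $(F,x^*)$ of this form.

- $\mathcal L$ consists of all pairs.
- In $\mathcal P_r$, each $F_v$ is the convex hull of $r$ single-valued $1$-Lipschitz functions of $(x_j)_{j\in A_v}$. Thus $\mathcal P_1$ is the class of vector problems.
- In $\mathcal S$, the values of each $F_v$ lie in the unit ball, and $s\mapsto\phi_{v,\xi}(x^*+s(x-x^*))-s^2/2$ is concave on $[0,1]$ for all $x\in K$ and $\xi\in B$. Up to scaling, this covers $F_v(x)=\operatorname{co}f_v(x,U_v)$ when $f_v$ and its first two derivatives in $x$ are uniformly bounded.

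For a class $\mathcal F$, let $\Gamma(\mathcal A,\mathcal F)$ be the supremum of $\gamma(F,x^*)$ over all pairs in $\mathcal F$ with pattern $\mathcal A$ such that $x^*$ solves (1).

The graph $G$ of the pattern has vertex set $V$, and distinct $u,v$ are adjacent when $A_u\cap A_v\ne\emptyset$. The pattern is *separable* if $G$ has no edges. A tree decomposition assigns subsets of $V$, called bags, to the nodes of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Let $w$ be the least possible size of the largest bag, so that $w-1$ is the treewidth. We put

$$\omega=w/N,\qquad\tau=\omega/3,\qquad\Lambda=\ln(3/\omega),\qquad\beta=\frac12+\frac1{2k}=\frac m{2m-2}.$$

The letter $c$ denotes positive constants depending only on $C$, $e$ and $r$.

We recall a standard separator lemma with its proof.

**Lemma 2.1.** *For every integer $n\ge1$ there is $S\subset V$ with $|S|\le(n-1)w$ such that every component of $G-S$ has at most $N/n$ vertices. These components can be grouped into $n$ possibly empty blocks $V_1,\dots,V_n$ with $|V_i|\le2N/n$.*

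**Proof.** Root an optimal tree decomposition. As long as more than $N/n$ vertices remain, take a deepest node such that the bags of its subtree contain more than $N/n$ remaining vertices, and add its bag to $S$. The other remaining vertices of these bags form components of size at most $N/n$, separated from the rest. Delete all vertices of these bags and repeat. There are fewer than $n$ steps. To form the blocks, add components to a block until its size is at least $N/n$. □

We shall also use three published results.

**Theorem 2.1** [14], [9]. *There is $W\subset V$ with $|W|\ge w$ such that any two subsets of $W$ of the same size $l$ are joined by $l$ vertex-disjoint paths in $G$.*

**Theorem 2.2** [10]. *For every probability measure $\pi$ on a finite set and every $\varepsilon\in(0,1]$, a family of subsets of Vapnik–Chervonenkis (VC) dimension at most $k$ has a subfamily of size at most $c\varepsilon^{-k}$ which is $\varepsilon$-dense for the pseudometric $\pi(P\triangle Q)$.*

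**Theorem 2.3** [12]. *Let $z^0\in[-1,1]^n$, $a_1,\dots,a_l\in\mathbb R^n$ and $\lambda_j\ge0$, with $\sum_j\exp(-\lambda_j^2/16)\le n/16$. Then there is $z\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\langle z-z^0,a_j\rangle|\le\lambda_j\|a_j\|_2$ for all $j$.*

In [12] these coordinates are arbitrarily close to $\pm1$. The stated form follows by compactness.

**3. Minty VI and nonconvex set-valued optimization.** For the upper bounds we fix a solution $x^*$ of (1) and an arbitrary $\bar x\in K$, and estimate

$$\bar\gamma=\min_{\xi\in B}\big(\phi_\xi(x^*)-\phi_\xi(\bar x)\big).$$

For $s\in[0,1]$ put

$$x^s=x^*+s(\bar x-x^*),\qquad h_{v,\xi}(s)=\phi_{v,\xi}(x^s),\qquad d_v(s,\xi)=(\phi_{v,\xi})'_-(x^s,x^*-x^s).$$

Then $|d_v|\le1$, and $d_v(s,\xi)=-s\,h_{v,\xi}'(s)$ for almost every $s$. Let $\nu$ be the probability measure $ds/(\Lambda s)$ on $[\tau,1]$. We have

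$$\int d_v(s,\xi)\,d\nu(s)=\frac{h_{v,\xi}(\tau)-h_{v,\xi}(1)}\Lambda. \tag{3}$$

The next lemma tests (1) at points off the segment $[x^*,\bar x]$. Different groups of variables are placed at different levels $s$, so that a single point imitates the average (3).

**Lemma 3.1.** *Let $S\subset V$, and let the numbers $s_v\in[0,1]$, $v\notin S$, be constant on each component of $G-S$. If*

$$\sum_{v\notin S}d_v(s_v,\xi)\ge\sum_{v\in V}\int d_v(s,\xi)\,d\nu(s)-R\qquad\text{for all }\xi\in\Xi, \tag{4}$$

*then $\bar\gamma\le\tau+\Lambda(|S|+R)/N$.*

**Proof.** Put $x_j=x_j^{s_v}$ if $j\in A_v$ for some $v\notin S$, and $x_j=x^*_j$ otherwise. Summands with a common variable are adjacent, so this defines a point $x\in K$. The derivative $(\phi_{v,\xi})'_-(x,x^*-x)$ equals $d_v(s_v,\xi)$ for $v\notin S$, and is at least $-1$ for $v\in S$.

Take $\xi$ from (1). The lower Dini derivative is superadditive, so (4) and (3) give

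$$0\ge\sum_{v\notin S}d_v(s_v,\xi)-|S|\ge\frac N\Lambda\big(\phi_\xi(x^\tau)-\phi_\xi(\bar x)\big)-R-|S|\ge\frac N\Lambda(\bar\gamma-\tau)-R-|S|.\qquad\square$$

In all examples below $K_j=[0,1]$ and $x^*=0$. We write $z_v=\max_{j\in A_v}x_j$ and $\mathbf 1=(1,\dots,1)$. If $g$ has left derivative $\dot g$, then the derivative of $x\mapsto g(z_v)$ in direction $-x$ is $-z_v\dot g(z_v)$, read as $0$ when $z_v=0$.

**3.1. Case 1: finitely many directions, or single values.**

**Theorem 3.1.** *If $\Xi$ has $M<\infty$ elements, then for every pattern*

$$\Gamma(\mathcal A,\mathcal L)\le5M\omega\Lambda^2,$$

*and for separable patterns $\Gamma(\mathcal A,\mathcal L)\le3M\ln(3N)/N$. For arbitrary $C$ and $\Xi$, the same bounds hold for $\Gamma(\mathcal A,\mathcal P_1)$ with $M=m$.*

**Proof.** For almost every $s$, the functions $d_v(s,\cdot)$ on $\Xi$ belong to a fixed linear space of dimension at most $M$. For finite $\Xi$ this is clear. In the class $\mathcal P_1$ the curves $s\mapsto F_v(x^s)$ are differentiable almost everywhere, and at such points $d_v(s,\cdot)$ is linear. By Carathéodory's theorem, there is a finitely supported probability measure $\nu_0$, carried by these values of $s$, which gives every $d_v$ the same integral as $\nu$.

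We maintain a set $S$, and a finitely supported probability measure $\nu_U$ for each component $U$ of $G-S$. Call $U$ *undecided* if $\nu_U$ has more than one atom, and put

$$\Sigma=\sum_U\sum_{v\in U}\int d_v(s,\cdot)\,d\nu_U(s).$$

Initially $S=\emptyset$ and $\nu_U=\nu_0$ for all $U$. We use two operations.

*Rounding.* Suppose that $M+1$ components are undecided, and choose two atoms $s_U,s_U'$ for each of them. The functions $\sum_{v\in U}(d_v(s_U,\cdot)-d_v(s'_U,\cdot))$ are linearly dependent. Hence we can move mass between the chosen atoms, keeping $\Sigma$ fixed, until one atom disappears. We repeat this until at most $M$ components are undecided.

*Splitting.* Apply Lemma 2.1 with $n=2$ to each undecided component $U$. This adds to $S$ at most $w$ vertices of $U$ and leaves components of size at most $|U|/2$. They inherit $\nu_U$.

Round once. Then split and round $q=\lceil\log_2(N/w)\rceil$ times. At most $M$ components are now undecided, each with at most $w$ vertices. Add them to $S$. We obtain

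$$|S|\le Mw(q+1)\le2Mw\Lambda,$$

and all remaining measures are Dirac measures. Adding a vertex to $S$ changes $\Sigma$ by at most $1$ at each $\xi$, and $\Sigma$ changes in no other way. Thus (4) holds with $R=|S|$, and Lemma 3.1 gives $\bar\gamma\le\tau+4M\omega\Lambda^2\le 5M\omega\Lambda^2$.

For a separable pattern, $w=1$ and the components are single vertices. The first rounding then suffices, and $|S|\le M$. □

The next result shows that the linear dependence on $\omega$ is correct for every individual pattern, and that a logarithm is needed in general.

**Theorem 3.2.** *For all $C$, $\Xi$ and $\mathcal A$ we have $\Gamma(\mathcal A,\mathcal P_1\cap\mathcal S)\ge\omega/48$. If $\mathcal A$ is separable and $N$ is even, then $\Gamma(\mathcal A,\mathcal P_1)\ge\ln N/(4N)$.*

**Proof.** Intersecting $C$ with a two-dimensional subspace through $e$, write $e=e_1+e_2$ with $e_1,e_2$ on the boundary of $C$. Then $0\le\langle\xi,e_i\rangle\le1$ on $B$, and there are $\xi_1,\xi_2\in E$ with $\langle\xi_i,e_j\rangle=\delta_{ij}$.

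Define $g:[0,1]\to Y$ by

$$g(0)=0,\qquad g'(s)=-(1-2s)_+e_1-(2s-1)_+e_2.$$

Then $g(1)=-e/4$. The curve $D(s)=-sg'(s)$ is $3$-Lipschitz, and each of its values is annihilated by $\xi_1$ or $\xi_2$. Take $W$ from Theorem 2.1, let $o_v=z_v-\min_{j\in A_v}x_j$, and put

$$F_v(x)=\tfrac14o_ve+\tfrac1{12}g(z_v)\quad(v\in W),\qquad F_v(x)=\tfrac14o_ve\quad(v\notin W).$$

Since $o_v$ and $z_v$ are positively homogeneous, $(F,0)\in\mathcal P_1\cap\mathcal S$. The derivative of $NF$ in direction $-x$ is

$$\frac1{12}\sum_{v\in W}D(z_v)-\frac14\sum_{v\in V}o_v\,e. \tag{5}$$

For $a\in[0,1]$, let $l(a)$ be the smaller of the cardinalities of $\{v\in W\mid z_v>a\}$ and $\{v\in W\mid z_v\le a\}$. These sets are joined by $l(a)$ disjoint paths. Each path contains adjacent vertices $u,u'$ with $z_u>a\ge z_{u'}$. They share a variable, so $\min_{j\in A_u}x_j\le a<z_u$. Integration over $a$ yields

$$\sum_{v\in V}o_v\ge\int_0^1l(a)\,da=\sum_{v\in W}|z_v-\bar z|,$$

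where $\bar z$ is a median of $(z_v)_{v\in W}$. Choose $\xi_i$ annihilating $D(\bar z)$. Its value at (5) is at most

$$\frac14\sum_{v\in W}|z_v-\bar z|-\frac14\sum_{v\in V}o_v\le0.$$

Hence $0$ solves (1), while $F(\mathbf 1)=F(0)-|W|e/(48N)$.

For the second assertion let $N=2n$ and $F_v(x)=-\int_0^{z_v}D_v(s)\,ds/s$, where

$$D_v(s)=\tfrac12\min(s,1/n)\,e_2\quad(v\le n),\qquad D_v(s)=\tfrac12\,1_{(1/2,1]}(s)\,(e_1-e_2)\quad(v>n).$$

These functions are $1$-Lipschitz, because $\|D_v(s)\|\le s$. The derivative of $NF$ in direction $-x$ is $\frac12(je_1+(\sigma-j)e_2)$, where $j\ge0$ is an integer and $\sigma\le1$. So (1) holds with $\xi_1$ if $j=0$, and with $\xi_2$ otherwise.

Now take $z_v=1$ for $v\le n$. For $v>n$ take $z_v=s$, where $s\in(1/2,1]$ solves $2n\ln(2s)=1+\ln n$. At this point $F(x)=F(0)-(1+\ln n)e/(4N)$, and $1+\ln n\ge\ln N$. □

**3.2. Case 2: infinitely many directions.** For general Lipschitz svf the VI now gives no bound on the error beyond the trivial one.

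**Theorem 3.3.** *If $\Xi$ is infinite, then $\Gamma(\mathcal A,\mathcal L)=1$ for every pattern.*

**Proof.** Fix an integer $q\ge2$ and choose distinct $\xi_a\in\Xi$, indexed by $a\in\{1,\dots,q\}^N$. For a Euclidean norm $|\cdot|$ on $Y^*$, let $y_a\in Y$ be the affine function $\xi\mapsto|\xi-\xi_a|^2-|\xi|^2$ on $B$. There is $\delta>0$ such that

$$\langle\xi_a,y_b-y_a\rangle=|\xi_a-\xi_b|^2>\delta\qquad(b\ne a).$$

Divide $(0,1]$ into equal intervals, closed on the right, whose length is less than $\delta$ and whose number is a multiple of $q$. Label them cyclically by $1,\dots,q$. Let $g_l$ be continuous, with $g_l(0)=0$, slope $0$ on the intervals labelled $l$, and slope $1$ elsewhere. Then $|g_l-g_{l'}|<\delta$ and $g_l(1)=1-1/q$. Put

$$F_v(x)=\operatorname{co}\big\{y_a-g_{a_v}(z_v)e\ \big|\ a\in\{1,\dots,q\}^N\big\}.$$

This svf is $1$-Lipschitz, and $\phi_{v,\xi_a}(x)=\langle\xi_a,y_a\rangle-g_{a_v}(z_v)$.

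Given $x$, let $a_v$ be the label of the interval containing $z_v$, or any label if $z_v=0$. Then $(\phi_{\xi_a})'_-(x,-x)=0$, so $0$ solves (1). On the other hand, $F(\mathbf 1)=F(0)-(1-1/q)e$. Let $q\to\infty$. □

We now show that the principle is restored, for every cone, in the classes $\mathcal S$ and $\mathcal P_r$.

**Theorem 3.4.** *For all $C$, $\Xi$ and $\mathcal A$ we have $\Gamma(\mathcal A,\mathcal S)\le c\,\omega^{1/3}\Lambda^{3/2}$.*

**Proof.** For $s\in[\tau,1]$ put

$$\tilde d_v(s,\xi)=\frac s\tau\big(h_{v,\xi}(s-\tau)-h_{v,\xi}(s)\big).$$

Concavity of $h_{v,\xi}(s)-s^2/2$ gives $d_v\ge\tilde d_v-\tau$. Moreover $|\tilde d_v|\le1$, and $\tilde d_v$ is $(2/\tau)$-Lipschitz in $\xi$, since the values of $F_v$ lie in the unit ball. Further,

$$\Lambda\int\tilde d_v\,d\nu=\frac1\tau\int_0^\tau h_{v,\xi}-\frac1\tau\int_{1-\tau}^1h_{v,\xi}\ge h_{v,\xi}(\tau)-h_{v,\xi}(1)-\tau.$$

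By (3), $\int\tilde d_v\,d\nu\ge\int d_v\,d\nu-\tau$.

Take $S,V_1,\dots,V_n$ from Lemma 2.1, and give the blocks independent random levels with law $\nu$. For fixed $\xi$, Hoeffding's inequality shows that $\sum_{v\notin S}\tilde d_v(s_v,\xi)$ falls below its mean by more than $t$ with probability at most $\exp(-nt^2/(8N^2))$.

The set $B$ has a $\tau^2$-dense subset with at most $(3/\tau^2)^m$ points. For $t=cN\sqrt{\Lambda/n}$, some choice of levels avoids the above event at all these points. Consequently (4) holds with

$$R=|S|+cN\big(\tau+\sqrt{\Lambda/n}\,\big).$$

Lemma 3.1 with $n=\lceil\omega^{-2/3}\rceil$ completes the proof. □

In the class $\mathcal P_r$ one can do better than choosing the levels independently. Call a map $B\to Y$ *elementary* if it takes values in the unit ball and is determined by the signs (in $\{-,0,+\}$) of $r^2$ affine functions. The next lemma adapts Matoušek's chaining argument [13].

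**Lemma 3.2.** *Let $u_1,\dots,u_n$ be finite convex combinations of elementary maps. Then there are signs $\sigma_i=\pm1$ with*

$$\sup_{\xi\in B}\Big\|\sum_i\sigma_iu_i(\xi)\Big\|\le c\,n^{1-\beta}\ln(3n).$$

**Proof.** Choose at random an index $i$, then one of its elementary maps according to its weight, and then one of the $2r^2$ affine functions $\pm a$ which determine that map. Let $\pi$ be the law of the result. The sets $\{a\mid\langle\xi,a\rangle>0\}$, $\xi\in B$, have VC dimension at most $k$, since $k+1$ affine functions on a $k$-dimensional space cannot realize all positivity patterns.

Theorem 2.2 and Jensen's inequality give sets $B_j\subset B$, $j\geq0$, with $|B_j|\le c2^{jk}$, such that every $\xi\in B$ has a *parent* $\xi'\in B_j$ satisfying

$$\sum_i\|u_i(\xi)-u_i(\xi')\|^2\le cn2^{-j}.$$

The $u_i$ take finitely many values, so we may stop at a level where this sum is always zero.

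Let $j_0$ be the largest integer with $2^{j_0k}\le c_0n$, where $c_0$ is a small constant, and assume $j_0\ge0$. Apply Theorem 2.3 to the $m$ coordinate vectors of each of the following tuples:

- $(u_i(\xi))_i$ for $\xi\in B_{j_0}$, with $\lambda=0$;
- $(u_i(\xi)-u_i(\xi'))_i$ for $\xi\in B_j$, $j>j_0$, and its parent $\xi'\in B_{j-1}$, with $\lambda=4\sqrt{2k(j-j_0)}$.

The sum in that theorem is at most $c2^{j_0k}$, which is at most $n/16$ for small $c_0$. Summing along chains of parents, we obtain from any $z^0\in[-1,1]^n$ a point $z\in[-1,1]^n$, with at least half of its coordinates equal to $\pm1$, such that

$$\sup_{\xi\in B}\Big\|\sum_i(z_i-z_i^0)u_i(\xi)\Big\|\le c\sum_{j>j_0}\sqrt{(j-j_0)\,n2^{-j}}\le c\,n^{1-\beta}.$$

Start from $z^0=0$ and repeat the construction on the indices whose coordinates are not yet $\pm1$. When fewer than $1/c_0$ remain, round them arbitrarily. There are at most $1+\log_2n$ steps, and $1-\beta\geq0$. The estimate follows. □

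**Theorem 3.5.** *For all $C$, $\Xi$ and $\mathcal A$ we have*

$$\Gamma(\mathcal A,\mathcal P_r)\le c\,\omega^{m/(3m-2)}\Lambda^2.$$

*For separable patterns, $\Gamma(\mathcal A,\mathcal P_r)\le c\,N^{-m/(2m-2)}\ln^2(3N)$.*

**Proof.** Write $F_v(x^s)=\operatorname{co}\{y_1(s),\dots,y_r(s)\}$, suppressing the index $v$. For almost every $s$ all these curves are differentiable. Then $d_v(s,\xi)$ is the minimum of $\langle\xi,-sy_l'(s)\rangle$ over the indices $l$ minimizing $\langle\xi,y_l(s)\rangle$. The least optimal index is determined by the signs of $y_l(s)-y_{l'}(s)$ and $y_l'(s)-y'_{l'}(s)$ at $\xi$, for $l<l'$. Therefore

$$d_v(s,\xi)=\langle\xi,u_{v,s}(\xi)\rangle$$

with an elementary map $u_{v,s}$.

The sets $\{s\mid d_v(s,\xi)>a\}$ are described by a bounded number of inequalities linear in $(\xi,a)$, so they form a VC class. By the uniform law of large numbers [15], for some $L$ there is a list of $2^L$ points of differentiability such that the average of $d_v(\cdot,\xi)$ over the list is within $1/N$ of its $\nu$-integral, for all $v$ and $\xi$.

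Take $S,V_1,\dots,V_n$ from Lemma 2.1, with $n\le N$, and give each block a copy of this list. Let $\Sigma(\xi)$ be the sum over $i$ of the average of $\sum_{v\in V_i}d_v(\cdot,\xi)$ over the list of $V_i$. As in [11], we halve the lists repeatedly.

When the lists have length $2^l$, divide each into pairs $\{s,s'\}$. For each of the $n2^{l-1}$ pairs, the map

$$\frac n{4N}\sum_{v\in V_i}(u_{v,s}-u_{v,s'})$$

is a convex combination of elementary maps. Keep $s$ or $s'$ according to the sign given by Lemma 3.2. This changes $\Sigma$ uniformly by at most

$$c\,2^{-l}\,\frac Nn\,(n2^l)^{1-\beta}\ln(3n2^l).$$

The sum of these bounds over $l\geq1$ is at most $cNn^{-\beta}\ln(3n)$. At the end each block has one level, and (4) holds with $R=|S|+1+cNn^{-\beta}\ln(3n)$. Thus

$$\bar\gamma\le c\Lambda\big(n\omega+n^{-\beta}\ln(3n)\big).$$

Take $n=\lceil\omega^{-1/(1+\beta)}\rceil$ and note that $\beta/(1+\beta)=m/(3m-2)$. For a separable pattern use instead $S=\emptyset$, $n=N$ and $V_i=\{i\}$. □

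**Theorem 3.6.** *Let $\Xi=B$ and $r\ge3$. Then, for every cone $C$, both exponents in Theorem 3.5 are optimal. More precisely, there are separable patterns of every size with $\Gamma(\mathcal A,\mathcal P_r)\ge cN^{-m/(2m-2)}$. There are also arbitrarily large patterns, whose graphs are disjoint unions of paths, with $\Gamma(\mathcal A,\mathcal P_r)\ge cN^{-m/(3m-2)}$.*

**Proof.** We begin with an estimate of the type due to Alexander [1]. Take points $p_0,\dots,p_n$ in the Euclidean unit ball of $\mathbb R^k$ with mutual distances at least $\delta=cn^{-1/k}$. Given $u\in\mathbb R^n$, put $u_0=-\sum_{i\ge1}u_i$. Then

$$-\sum_{i,j=0}^nu_iu_j|p_i-p_j|=c\int_0^\infty\sum_{i,j=0}^nu_iu_j\exp\big(-|p_i-p_j|^2/t^2\big)\,dt\ge c\,\delta\|u\|_2^2.$$

Indeed, the integrand is nonnegative, and by diagonal dominance it is at least $\frac12\|u\|_2^2$ when $t/\delta$ is small.

By Crofton's formula, the left side is a constant times the mean of $(\sum_{p_i\in H}u_i)^2$ over the half-spaces $H$ whose boundary meets the ball. Hence some $H$ satisfies

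$$\Big|\sum_{p_i\in H}u_i\Big|\ge c\sqrt\delta\,\|u\|_2\ge cn^{-\beta}\|u\|_1.$$

Passing to the complement if necessary, assume $p_0\notin H$. On our points, $1_H$ is the mean of $2\cdot1_H-1$ and the constant $1$, and each of these is the sign of an affine function. By a small perturbation, the coefficient of the last coordinate in that function can be made nonzero. So, setting

$$\ell_i(\theta)=\theta_k+\sum_{j<k}\theta_jp_{ij}+p_{ik},\qquad\theta\in\mathbb R^k,\quad 1\le i\le n,$$

we find a finite set $\Theta_0$, independent of $u$, on which no $\ell_i$ vanishes, and such that

$$\max_{\theta\in\Theta_0}\Big|\sum_{i=1}^nu_i\operatorname{sign}\ell_i(\theta)\Big|\ge c_1n^{-\beta}\|u\|_1,$$

where $c_1>0$ depends only on $k$.

Choose $a$ larger than all $|\ell_i|$ on $\Theta_0$, and let $\Theta$ be the union of $\Theta_0$ and its translate by $(0,\dots,0,a)$. Put $\chi_i=1$ where $0<\ell_i<a$, and $\chi_i=-1$ elsewhere. On $\Theta_0$ we have $\chi_i=\operatorname{sign}\ell_i$, and the translation reverses all these signs. Therefore

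$$\min_{\theta\in\Theta}\sum_{i=1}^nu_i\chi_i(\theta)\le-c_1n^{-\beta}\|u\|_1\qquad\text{for all }u\in\mathbb R^n. \tag{6}$$

Choose affine coordinates on the hyperplane containing $B$ so that $\Theta\subset B$. The $\ell_i$ then become vectors of $Y$.

Let $N=nb$. We use variables $x_{ij}$, $1\le i\le n$, $1\le j\le b$, with the convention $x_{i,b+1}=x_{ib}$. Let $g$ and $\bar g$ be continuous and vanish at $0$, with slopes $1,0,-1$ and $1,0,1$, respectively, on the three thirds of $[0,1]$. Put $\varepsilon=\min\{c_1n^{-\beta},1/(3b)\}$ and

$$4F_{ij}(x)=\operatorname{co}\big\{L\ell_i+g(x_{ij})e,\ -g(x_{ij})e,\ L(ae-\ell_i)+g(x_{ij})e\big\}+\big(|x_{ij}-x_{i,j+1}|-\varepsilon\bar g(x_{ij})\big)e.$$

This problem belongs to $\mathcal P_3$, and its graph consists of $n$ paths. For large $L$, the scalarization of the convex hull at $\theta\in\Theta$ equals $-\chi_i(\theta)g(x_{ij})$ plus a constant.

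Write $P_{ij}=x_{ij}\dot g(x_{ij})$ and $u_i=\sum_jP_{ij}$. Then

$$4N(\phi_\theta)'_-(x,-x)=\sum_iu_i\chi_i(\theta)+\sum_i\Big(\varepsilon\sum_j|P_{ij}|-\sum_j|x_{ij}-x_{i,j+1}|\Big).$$

If $P_{i1},\dots,P_{ib}$ do not take both signs, the $i$-th bracket is at most $\varepsilon|u_i|$. If they do, then $\sum_j|x_{ij}-x_{i,j+1}|\ge1/3\ge\varepsilon b$, and the bracket is nonpositive. By (6), $0$ solves (1).

Finally, $F(\mathbf 1)=F(0)-\varepsilon e/6$. The choices $b=1$ and $b=\lceil n^\beta\rceil$ give the two assertions. □

**3.3. The asymptotic and the exact principle.** We can now state the characterization announced in the Introduction.

**Theorem 3.7.** *Let $(\mathcal A_N)$ be a sequence of patterns, where $\mathcal A_N$ has $N$ summands, and consider problems (2) as in Section 2.*

*(i) For $\Xi=E$, we have $\Gamma(\mathcal A_N,\mathcal L)\to0$ if and only if $C$ is polyhedral and the graphs of $\mathcal A_N$ have treewidth $o(N)$.*

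*(ii) Let $\mathcal F=\mathcal S$, or $\mathcal F=\mathcal P_r$ with $r$ fixed. For every $C$ and $\Xi$, we have $\Gamma(\mathcal A_N,\mathcal F)\to0$ if and only if these graphs have treewidth $o(N)$.*

**Proof.** Sufficiency follows from Theorems 3.1, 3.4 and 3.5, and necessity from Theorems 3.2 and 3.3. □

For instance, in a vector problem with $N$ stages, where only consecutive summands share variables, the error is $O(\ln^2N/N)$. For planar graphs, whose treewidth is $O(\sqrt N)$, it is $O(\ln^2N/\sqrt N)$. On expander graphs of bounded degree the worst error stays bounded away from zero. The choice $\Xi=E$ in (i) is essential, because for $\Xi=B$ Theorem 3.3 applies to every cone.

For a continuum of summands the error disappears. Let $(T,\mu)$ be a nonatomic probability space, and let $K$ be a convex set of measurable maps from $T$ to a separable Banach space. Assume $K$ is decomposable, that is, $1_Ax+1_{T\setminus A}x'\in K$ for all $x,x'\in K$ and measurable $A$. Consider the Aumann integral

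$$F(x)=\int_TH_t(x(t))\,d\mu(t),$$

where for each $x\in K$ the svf $t\mapsto H_t(x(t))$ is measurable and integrably bounded, with nonempty compact convex values in $Y$.

**Theorem 3.8.** *Let $x^*\in K$. Assume that for every $\bar x\in K$ there is an integrable function $a>0$ such that $s\mapsto H_t(x^s(t))$ is $a(t)$-Lipschitz on $[0,1]$ for almost every $t$. Assume also one of the following:*

*(a) $C$ is polyhedral and $\Xi=E$;*

*(b) the $H_t$ are single-valued;*

*(c) $a$ can always be chosen so that, for almost every $t$, the sets $H_t(x^s(t))$ lie in the ball of radius $a(t)$ about $0$, and their scalarizations by $\xi\in B$, minus $a(t)s^2/2$, are concave in $s$.*

*If $x^*$ solves (1), then $x^*$ is a set $w$-minimizer of $F$.*

**Proof.** Fix $\bar x$, put $I=\int a\,d\mu$, and divide $T$ into sets $T_1,\dots,T_N$ with $\int_{T_v}a\,d\mu=I/N$. For $z\in[0,1]^N$ the map $x(z)=\sum_v1_{T_v}x^{z_v}$ belongs to $K$, and

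$$\frac1IF(x(z))=\frac1N\sum_vF_v(z_v),\qquad F_v(s)=\frac NI\int_{T_v}H_t(x^s(t))\,d\mu(t).$$

Support functions commute with the integral, so this is a separable problem of the form (2). It belongs to $\mathcal P_1$ in case (b) and to $\mathcal S$ in case (c). Since $z\mapsto x(z)$ is affine and $x(0)=x^*$, the point $0$ solves its VI.

By Theorem 3.1 or Theorem 3.4, $\bar\gamma/I$ is bounded above by a quantity which tends to $0$ as $N\to\infty$. Hence $\bar\gamma\le0$ for every $\bar x\in K$. □

For separable patterns Theorems 3.1 and 3.2 give the exact order $\ln N/N$. We do not know whether the second logarithm in Theorem 3.1 is needed for general patterns, nor the optimal exponent in Theorem 3.4.

## REFERENCES

[1] R. Alexander. Geometric methods in the study of irregularities of distribution, *Combinatorica*, **10** (1990), 115–136.

[2] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.*, **1** (1976), 225–245.

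[3] G. P. Crespi, I. Ginchev, M. Rocca. Minty variational inequalities, increase along rays property and optimization, *J. Optim. Theory Appl.*, **123** (2004), 479–496.

[4] G. P. Crespi, I. Ginchev, M. Rocca. Some remarks on the Minty vector variational principle, *J. Math. Anal. Appl.*, **345** (2008), 165–175.

[5] G. P. Crespi, M. Rocca, C. Schrage. Variational inequalities characterizing weak minimality in set optimization, *J. Optim. Theory Appl.*, **166** (2015), 804–824.

[6] F. Giannessi. On Minty variational principle, In: New trends in mathematical programming, 93–99, Dordrecht, Kluwer Acad. Publ., 1997.

[7] I. Ginchev, M. Rocca. Minty variational principle in set-valued optimization, In: Mathematics and Education in Mathematics, Proc. 37th Spring Conference of the Union of Bulgarian Mathematicians, Borovetz, 2008.

[8] A. Griewank, Ph. L. Toint. On the unconstrained optimization of partially separable functions, In: Nonlinear optimization 1981, 301–312, London, Academic Press, 1982.

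[9] D. J. Harvey, D. R. Wood. Parameters tied to treewidth, *J. Graph Theory*, **84** (2017), 364–385.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A*, **69** (1995), 217–232.

[11] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices, *European J. Combin.*, **7** (1986), 151–160.

[12] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.*, **44** (2015), 1573–1582.

[13] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces, *Discrete Comput. Geom.*, **13** (1995), 593–601.

[14] B. A. Reed. Tree width and tangles: a new connectivity measure and some applications, In: Surveys in combinatorics, 87–162, Cambridge, Cambridge Univ. Press, 1997.

[15] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, **16** (1971), 264–280.

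[16] X. M. Yang, X. Q. Yang, K. L. Teo. Some remarks on the Minty vector variational inequality, *J. Optim. Theory Appl.*, **121** (2004), 193–201.
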